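# A Zero–One Law for Variational EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational EM replaces the E step by an optimization over a tractable family of distributions. It has been argued that its estimates agree with maximum likelihood only in degenerate cases. However, the errors made on different observations can cancel, and existing proofs of inconsistency treat individual models. We prove a general theorem for algebraic models on finite spaces and for variational families built from log-linear conditionals, amortized or not. The parameters that are fixed points of variational EM on their own data form either a null set or the whole parameter space. For Boltzmann machines, Bayesian networks and discrete deep generative models, this set is null unless the family contains every posterior. Under local identifiability, it follows that for almost every data distribution no fixed point is a regular stationary point of the likelihood, and that for almost every true parameter all fixed points stay away from the truth. For Boltzmann machines, no algebraic correction removes the mean field bias. The proof uses functional transcendence to carry algebraic identities across phase transitions of the variational equations. The law fails for models that are merely analytic.

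**Keywords:** variational EM, mean field approximation, consistency, information geometry, Ax–Schanuel theorem

## 1. Introduction

Variational EM (Jordan et al., 1999) is a standard way to estimate a latent variable model whose posterior is intractable. It is easy to implement, and each iteration improves a lower bound on the likelihood. It is much less clear whether the resulting estimate is correct, even with unlimited data.

Gunawardana and Byrne (2005) analyzed the procedure as a generalized alternating minimization (GAM). They observed that a limit point is stationary in likelihood exactly when the approximation error has zero gradient there. They concluded that this requires a degenerate model, one whose posterior already satisfies the variational constraints, and supported this with a calculation for a Boltzmann machine and a single observation. With several observations the gradient is a sum whose terms can cancel. Example 1 below shows that the conclusion is false without further hypotheses.

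Later work has given results in both directions. Consistency holds in several models where the information about each latent variable grows with the sample (Hall et al., 2011; Celisse et al., 2012), and when the bound is tightened as the sample grows (Chérief-Abdellatif et al., 2025). Inconsistency or systematic bias has been found in particular state space models (Wang and Titterington, 2004; Turner and Sahani, 2011). The closest general work is that of Westling and McCormick (2019). They show that consistency requires the expected variational score to vanish at the true parameter, and they evaluate this condition in one consistent and one inconsistent example. As they note, it often cannot be evaluated, because the variational optimum has no closed form.

We decide this condition at almost every parameter for a broad class of discrete models, without solving the variational equations. It is not enough to show that the condition fails somewhere, for instance at weak coupling. Solutions of the variational equations appear and disappear at phase transitions, so failure in one phase says nothing about another. Example 2 is an analytic model in which the condition holds throughout one phase and fails throughout the next.

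What excludes this behavior in standard models is that their probabilities are algebraic functions of suitable parameters, whereas the variational equations contain logarithms. The method of Ax (1971), in the form given by Rosenlicht (1976), allows these logarithms to be varied independently of the probabilities. We use it to show that an algebraic identity satisfied by one branch of solutions is preserved by two explicit flows, and that these flows reach a solution at every parameter. To our knowledge this continuation principle is new.

Section 2 defines the models, the variational families and their fixed points. Section 3 proves the continuation theorem and the zero–one law. In Section 4 we derive the conclusion of Gunawardana and Byrne for almost all data, and inconsistency for almost all true parameters. Section 5 treats graphical models and deep networks, and rules out algebraic bias corrections for Boltzmann machines. Section 6 concludes.

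## 2. Variational EM and Its Fixed Points

### 2.1 Models and Variational Families

The complete variable is $X=(Y,H_1,\dots,H_m)$, where $Y$ is observed and each hidden layer $H_k$ may be a vector. Functions on its range $\mathcal X$ are vectors in $\mathbb R^{\mathcal X}$, and are multiplied and divided coordinatewise. We assume the following throughout.

- **(Q1)** $\mathcal X$ is a finite product set, and $p_X(x;\theta)>0$ for all $x$ and $\theta$.
- **(Q2)** $\Theta\subseteq\mathbb R^d$ is open and connected. The functions $p_X(x;\cdot)$ are real analytic on $\Theta$ and definable in the real exponential field.

Definability holds for any model written with arithmetic operations, roots, $\exp$ and $\log$. We use it through the standard dimension theory of definable sets (Wilkie, 1996; van den Dries, 1998). In particular, a definable set either has an interior point or is null.

A model is *algebraic* if, in some coordinates, $\Theta$ and the functions $p_X(x;\cdot)$ are also semialgebraic. Bayesian networks are algebraic in their conditional probability tables, with or without tying. Boltzmann machines and sigmoid belief networks are algebraic in the coordinates $e^{\theta_i}$.

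Let $\mathcal N_k$ be the space of functions of $(y,h_1,\dots,h_k)$, and fix linear spaces $\mathcal T_k$ with $\mathcal N_{k-1}\subseteq\mathcal T_k\subseteq\mathcal N_k$. The *variational family* $\mathcal Q$ consists of the positive conditional distributions
$$q(x)=\prod_{k=1}^m q_k(h_k\mid y,h_1,\dots,h_{k-1}),\qquad \log q_k\in\mathcal T_k .$$
It is an analytic manifold with global coordinates $\lambda_k=[\log q_k]\in\mathcal T_k/\mathcal N_{k-1}$.

With $m=1$ we obtain mean field and structured mean field families. Larger $m$ allows arbitrary Bayesian networks. Since $\mathcal T_k$ may tie parameters across values of $y$, amortized families such as the layered recognition networks of Dayan et al. (1995) are also included.

### 2.2 Fixed Points

The data are represented by a positive distribution $w$ on the values of $Y$, so that equal observations share a variational distribution. Write
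$$\pi(x;\theta)=\frac{p_X(x;\theta)}{p_Y(y;\theta)},\qquad \rho=\log\frac q\pi,\qquad \langle f,g\rangle=\sum_x w(y)q(x)f(x)g(x).$$
Variational EM alternately reduces, over $q\in\mathcal Q$ and $\theta\in\Theta$, the divergence
$$D(wq\,\|\,P_{X;\theta})=D(w\,\|\,P_{Y;\theta})+\gamma,\qquad \gamma=\langle 1,\rho\rangle. \tag{1}$$
The *gap* $\gamma$ is the $w$-average of the divergences between $q(\cdot\mid y)$ and the posteriors $\pi(\cdot\mid y)$.

Let $\Pi_k$ be the orthogonal projection, under $\langle\cdot,\cdot\rangle$, onto $\mathcal T_k\cap\mathcal N_{k-1}^{\perp}$. These spaces are mutually orthogonal, so $\Pi=\sum_k\Pi_k$ is also an orthogonal projection. Its range consists of the logarithmic velocities $\dot q/q$ of curves in $\mathcal Q$. The velocity $\dot q/q=\Pi g$ corresponds to $\dot\lambda_k=[\Pi_kg]$, and changes $\gamma$ at the rate $\langle\Pi g,\rho\rangle$. The first order conditions of the forward and backward steps are therefore
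$$\text{(F)}:\quad \Pi\rho=0,\qquad\qquad \text{(B)}:\quad \langle 1,\nabla_\theta\log p_X\rangle=0 .$$

We call $q$ *stationary* if it satisfies (F). We call $\theta$ a *fixed point for $w$* if some $q\in\mathcal Q$ satisfies both (F) and (B). This includes every pair that is optimal in each argument separately, as in the GAM convergence theorem. It also includes local optima and saddle points.

A parameter is *degenerate* if $\pi(\cdot\,;\theta)\in\mathcal Q$. Our main object is the definable set
$$\mathcal E=\{\theta\in\Theta:\ \theta\text{ is a fixed point for } w=P_{Y;\theta}\}.$$
For $w=P_{Y;\theta}$, condition (B) is equivalent to
$$\langle 1,\nabla_\theta\log\pi\rangle=0. \tag{2}$$
Taking $q=\pi$ shows that $\mathcal E$ contains all degenerate parameters.

The following facts are proved in Appendix A.

**Lemma 1**

1. *There is a constant $K$, independent of $w$ and $q$, such that $\|\Pi_kg\|_\infty\le K\|g\|_\infty$.*
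2. *As $w$ varies and $\log\pi$ ranges over a bounded set, all stationary points lie in one compact subset of $\mathcal Q$.*
3. *For fixed $w$ and $\pi$, every solution of $\dot q=-q\,\Pi\rho$ exists for all positive times and has a stationary accumulation point in $\mathcal Q$. The gap attains its minimum on $\mathcal Q$.*
4. *If $\pi\in\mathcal Q$, then $\pi$ is the only stationary point.*

## 3. The Zero–One Law

Two examples show what a general theorem must allow for. In both, $Y\in\{0,1\}$, there are two hidden spins $\sigma_1,\sigma_2\in\{\pm1\}$, and the posterior is proportional to $\exp(J_y(\theta)\sigma_1\sigma_2)$. For the mean field family with means $\mu_{y1},\mu_{y2}$, condition (F) reads $\mu_{y1}=\tanh(J_y\mu_{y2})$ and $\mu_{y2}=\tanh(J_y\mu_{y1})$. When $0\le J_y\le1$ its only solution is zero. Condition (B) reads
$$\sum_y w(y)\Big[(\log p_Y(y;\theta))'+J_y'\,(\mu_{y1}\mu_{y2}-\tanh J_y)\Big]=0. \tag{3}$$

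**Example 1** Let $p_Y(1;\theta)=\theta\in(0.45,0.55)$ and $\tanh J_y=\sqrt{1-p_Y(y;\theta)}$. The model is algebraic, and $0<J_y<1$. Since $\log\cosh J_y=-\frac12\log p_Y(y;\theta)$, the left side of (3) is $3/2$ times the derivative of the log likelihood. For all data, the fixed points are therefore exactly the stationary points of the likelihood. Thus $\mathcal E=\Theta$, although no parameter is degenerate and the gap depends on $\theta$.

**Example 2** Let $a(J)$ be the analytic inverse of $a\mapsto\sum_{j\ge0}a^j/(2j+1)$ near $J=1$. It has the sign of $J-1$. For $J\ge1$, the means $\mu_1=\mu_2=\sqrt{a(J)}$ solve (F). On a small interval $\Theta$ around $1$, set $p_Y(0;\theta)=\theta/2$ and $J_0=\theta$, and define $J_1$ by
$$(1-\theta/2)\,J_1'\tanh J_1=(\theta/2)\,(a(\theta)-\tanh\theta),\qquad J_1(1)=1/2 .$$
For $w=P_{Y;\theta}$, equation (3) reduces to $\mu_{01}\mu_{02}=a(\theta)$. Hence $\mathcal E=\Theta\cap[1,\infty)$ in this analytic model.

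We will show that algebraic models cannot behave like Example 2.

### 3.1 Continuation Theorem

Fix real numbers $\alpha_1,\dots,\alpha_r$ and an open interval $U\supset[0,1]$. Let $\mathcal A$ be the ring of analytic functions on $U$ that are algebraic over the field
$$\mathbb K=\mathbb R(e^{\alpha_1t},\dots,e^{\alpha_rt}).$$
It is closed under differentiation. If $f$ is analytic and semialgebraic, and $z(t)$ is a curve in its domain with coordinates in $\mathcal A$, then $f(z(t))\in\mathcal A$. Indeed, on each of finitely many pieces of the domain, $f(z)$ is a root of a polynomial $P(z,\cdot)$ that is nonzero for every $z$ in that piece (Bochnak et al., 1998, Section 2.6). One of these equations holds for infinitely many $t\in[0,1]$, and hence identically.

Let $\mathcal R$ be the ring of functions on $U\times(0,\infty)^{\mathcal X}$ that are quotients of polynomials in $q$ with coefficients in $\mathcal A$, with a denominator that never vanishes.

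A *path* is a pair $w(t),\pi(t)$ of data distributions and posteriors with positive entries in $\mathcal A$. Its *score* is $s=\partial_t\log\pi$. Along a path, the entries of $\Pi$ belong to $\mathcal R$. For $g\in\mathcal R^{\mathcal X}$ define the vector field
$$V_g=\sum_x q(x)\,(\Pi g)(x)\,\frac{\partial}{\partial q(x)} .$$
It is tangent to $\mathcal Q$ and maps $\mathcal R$ into itself.

We need a tool from differential algebra. Let $\mathcal M$ be the field of quotients of analytic functions on an open interval $I$, and let $\partial=d/dt$. A *derivation* is any $\mathbb R$-linear map $\delta:\mathcal M\to\mathcal M$ that obeys the product rule. It need not obey the chain rule for $\exp$. We measure the failure by
$$\omega_f(\delta)=\delta f-\frac{\delta(e^f)}{e^f},$$
which is additive in the analytic function $f$. The next lemma is a form of Ax's argument, and is proved in Appendix B.

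**Lemma 2**

1. *$\omega_f(\partial\delta-\delta\partial)=\partial\,\omega_f(\delta)$.*
2. *An $\mathcal M$-subspace of $\mathcal M^n$ that is closed under $\partial$ has a basis of real vectors.*
3. *Given analytic $f_1,\dots,f_n$, a derivation $\delta$ and a real number $a$, there is a derivation $\delta^*$ with $\delta^*t=a$ and $\omega_{f_i}(\delta^*)=\delta(e^{f_i})/e^{f_i}$ for all $i$.*

**Theorem 3 (Continuation Theorem)** *Fix a path and a finite vector $F$ of functions in $\mathcal R$. Suppose that for infinitely many $t\in[0,1]$, some stationary $q$ satisfies $F(t,q)=0$. Then this is so for every $t\in[0,1]$. More precisely, there are a subspace $C\subseteq\mathbb R^{\mathcal X}$ and a set $\mathcal Z\subseteq[0,1]\times\mathcal Q$ with the following properties.*

1. *For every $t\in[0,1]$, $\mathcal Z$ contains a point $(t,q)$ with $q$ stationary.*
2. *The integral curve of $\partial_t+V_s$ through any point of $\mathcal Z$ exists on $[0,1]$ and stays in $\mathcal Z$.*
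3. *On $\mathcal Z$ we have $F=0$, $\rho\in C$, $s-\Pi s\in C$, and $V_cF=0$ for all $c\in C$.*

**Proof** *Step 1: an analytic branch.* By Lemma 1(2), the solutions of $\Pi\rho=0$, $F=0$ in $[0,1]\times\mathcal Q$ form a compact semianalytic set. Such a set is a finite union of connected analytic submanifolds (Bierstone and Milman, 1988), and by hypothesis $t$ is nonconstant on one of them. Hence there is an analytic solution $q(t)$ on an open interval $I\subset[0,1]$.

In Steps 2 and 3, all quantities are evaluated on this branch and regarded as elements of $\mathcal M$. For a real subspace $T$, we write $T^{\mathcal M}$ for its span over $\mathcal M$.

*Step 2: derivations that fix the model.* Let $\mathfrak D$ be the $\mathcal M$-space of derivations $\delta$ that vanish on $\mathbb K$ and satisfy $\delta q_k/q_k\in\mathcal T_k^{\mathcal M}$ for all $k$. Every derivation maps $\log q_k$ into $\mathcal T_k^{\mathcal M}$, so the second requirement is equivalent to
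$$\omega_{\log q_k}(\delta)\in\mathcal T_k^{\mathcal M}\quad\text{for all }k. \tag{4}$$
A derivation that vanishes on $\mathbb K$ vanishes on everything algebraic over $\mathbb K$, and in particular on $\mathcal A$. For $\delta\in\mathfrak D$ put
$$\ell(\delta)=\frac{\delta q}{q},\qquad c(\delta)=\omega_\rho(\delta)=\delta\rho-\ell(\delta),\qquad L=\ell(\mathfrak D).$$
Both maps are $\mathcal M$-linear. Applying $\delta$ to $\sum_{h_k}q_k=1$ shows that $\delta q_k/q_k$ is orthogonal to $\mathcal N_{k-1}$. Thus $\Pi$ is the identity on $L$.

We claim that
$$L\subseteq c(\mathfrak D)\qquad\text{and}\qquad \partial\rho\in c(\mathfrak D). \tag{5}$$
Apply Lemma 2(3) to the functions $\log q_k(x)$, $\log\pi(x)$ and $\alpha_jt$, either with $\delta\in\mathfrak D$ and $a=0$, or with $\delta=\partial$ and $a=1$. In both cases, the equations for $\alpha_jt$ give $\delta^*e^{\alpha_jt}=0$, and the equations for $\log q_k$ give (4) for $\delta^*$. So $\delta^*\in\mathfrak D$, and
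$$c(\delta^*)=\frac{\delta q}{q}-\frac{\delta\pi}{\pi}.$$
The right side is $\ell(\delta)$ in the first case and $\partial\rho$ in the second, which proves (5).

By Lemma 2(1) and (4), if $\delta\in\mathfrak D$ then $\partial\delta-\delta\partial\in\mathfrak D$, and its image under $c$ is $\partial c(\delta)$. Together with (5), this shows that $c(\mathfrak D)+\mathcal M\rho$ is closed under $\partial$. By Lemma 2(2), it equals $C^{\mathcal M}$ for a real subspace $C$.

*Step 3: a dimension count.* Apply $\delta\in\mathfrak D$ to the identity $\Pi\rho=0$. Since $\delta w=0$, we obtain, with $\ell=\ell(\delta)$,
$$\Pi c(\delta)=-\ell-\sum_x q(x)\ell(x)\,\frac{\partial\Pi}{\partial q(x)}\,\rho .$$
The right side is a linear function of $\ell$. Hence $\Pi C^{\mathcal M}=\Pi c(\mathfrak D)$ has dimension at most $\dim L$. By (5), it also contains $\Pi L=L$. Therefore
$$\Pi C^{\mathcal M}=L\subseteq C^{\mathcal M}. \tag{6}$$
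Let $u=\partial q/q$, so that $\Pi u=u$ and $\partial\rho=u-s$. Then (5) and (6) give
$$u-\Pi s=\Pi\,\partial\rho\in L,\qquad s-\Pi s=\Pi\,\partial\rho-\partial\rho\in C^{\mathcal M}. \tag{7}$$

*Step 4: an invariant set.* For $G\in\mathcal R$ write $\hat G(t)=G(t,q(t))$, and let $\mathfrak J$ be the ideal of those $G$ with $\hat G=0$.

If $c\in C$, then (6) provides $\delta\in\mathfrak D$ with $\ell(\delta)=\Pi c$. The chain rule for rational functions gives $\widehat{V_cG}=\delta\hat G$. Similarly, (7) provides $\delta\in\mathfrak D$ with $\ell(\delta)=u-\Pi s$, and the restriction of $(\partial_t+V_s)G$ to the branch is $(\partial-\delta)\hat G$. Thus the fields $V_c$ and $\partial_t+V_s$ map $\mathfrak J$ into itself.

Let $\mathcal Z$ be the set of points of $[0,1]\times\mathcal Q$ at which all members of $\mathfrak J$ vanish and $\rho\in C$. It is closed and contains the branch. The conditions
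$$F=0,\qquad V_cF=0,\qquad \Pi c\in C,\qquad s-\Pi s\in C\qquad(c\in C) \tag{8}$$
are expressed by the vanishing of members of $\mathfrak J$, the last two by (6) and (7). This proves property 3.

Now let $c_1,\dots,c_n$ be a basis of $C$. Consider any field
$$V=a_0(\partial_t+V_s)+\sum_ia_iV_{c_i}$$
whose coefficients are analytic on $U\times\mathcal Q$. For $G\in\mathfrak J$, each $V^jG$ is a combination of members of $\mathfrak J$ with analytic coefficients. Along an integral curve starting in $\mathcal Z$, the analytic function $G$ therefore has zero Taylor series, and vanishes identically. So (8) holds along the curve, and
$$\dot\rho=a_0(\Pi s-s)+\sum_ia_i\Pi c_i\in C .$$
The curve thus stays in $\mathcal Z$ while $t\in[0,1]$.

*Step 5: reaching every $t$.* Along $\partial_t+V_s$, the velocities $\dot\lambda_k=[\Pi_ks]$ are bounded by Lemma 1(1). The integral curves therefore exist on $[0,1]$. This proves property 2, and shows that $\mathcal Z$ has a point over every $t$.

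Next take $a_0=0$, and let $-\sum_ia_ic_i$ be the Euclidean projection of $\rho$ onto $C$. On $\mathcal Z$ the resulting flow is $\dot q=-q\,\Pi\rho$, with $t$ fixed. By Lemma 1(3) it has a stationary accumulation point, which lies in the closed set $\mathcal Z$. This proves property 1. ∎

**Corollary 4** *Suppose that the hypothesis of Theorem 3 holds for $F=\langle1,s\rangle$. If $\pi(t_0)\in\mathcal Q$ for one $t_0\in[0,1]$, then $\pi(t)\in\mathcal Q$ for all $t\in[0,1]$.*

**Proof** By property 1 and Lemma 1(4), $(t_0,\pi(t_0))\in\mathcal Z$. Follow $\partial_t+V_s$ from this point. The gap changes at the rate
$$\dot\gamma=\langle\dot w/w,\rho\rangle+\langle\Pi s,\rho\rangle+\langle1,\Pi s\rangle-\langle1,s\rangle .$$
The third term is zero because $\Pi1=0$, and the fourth because $F=0$. The second is zero because $V_cF=\langle\Pi c,s\rangle=\langle c,\Pi s\rangle$ vanishes for all $c\in C$, and $\rho\in C$.

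Each $y$ contributes a nonnegative amount to $\gamma$, so $|\dot\gamma|\le\|\dot w/w\|_\infty\,\gamma$. Since $\gamma(t_0)=0$, Grönwall's inequality gives $\gamma\equiv0$. Hence $q=\pi$ along the curve. ∎

### 3.2 The Law for Algebraic Models

**Theorem 5 (Zero–One Law)** *For an algebraic model, either $\mathcal E=\Theta$ or $\mathcal E$ is a null set. If the model has both a degenerate and a nondegenerate parameter, then $\mathcal E$ is null.*

**Proof** By the Weierstrass approximation theorem, any two points of $\Theta$ are joined within $\Theta$ by a curve $\theta(t)$, $0\le t\le1$, whose coordinates are polynomials in $e^t$. Then $w(t)=P_{Y;\theta(t)}$ and $\pi(t)=\pi(\cdot\,;\theta(t))$ form a path. The components of the left side of (B) belong to $\mathcal R$.

If $\mathcal E$ is not null, it has an interior point. Join this point to an arbitrary $\theta\in\Theta$. Theorem 3, applied to the left side of (B), gives $\theta\in\mathcal E$.

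If $\mathcal E=\Theta$, then by (2) the hypothesis of Corollary 4 holds along every such curve. One degenerate parameter therefore makes all parameters degenerate. ∎

The first assertion needs no degenerate parameter, and Example 1 shows that $\mathcal E=\Theta$ can then occur with a positive gap. Example 2 shows that "algebraic" cannot be weakened to "analytic".

## 4. Variational EM and Maximum Likelihood

We now draw the consequences of $\mathcal E$ being null. Write $\psi(\theta)=P_{X;\theta}$ and $\phi(\theta)=P_{Y;\theta}$. We add a local identifiability assumption.

- **(Q3)** The Jacobians of $\psi$ and $\phi$ have the same maximal rank $\kappa$.

This allows label switching and redundant parameters. It holds, for example, when the observed variables split into three groups that are independent given the hidden state, and the three emission matrices have linearly independent rows at some parameter (Allman et al., 2009).

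Call $\theta$ *regular* if the Jacobian of $\phi$ has rank $\kappa$ there. When $\kappa=d$, this means that the Fisher information is nonsingular.

**Theorem 6 (Stationary Points in Likelihood)** *Assume (Q3), and suppose that $\mathcal E$ is null. For almost every data distribution $w$, no regular stationary point of the likelihood is a fixed point of variational EM.*

**Proof** By the constant rank theorem, the regular parameters are covered by countably many coordinate boxes $(\xi,\eta)$ in which the model depends only on $\xi\in\mathbb R^\kappa$. It suffices to treat one box. We may drop $\eta$, and $\mathcal E$ remains null.

Let $n$ be the dimension of the simplex of data distributions. Let $W_\xi$ be the set of positive $w$ for which $\xi$ is stationary in likelihood:
$$\sum_yw(y)\nabla_\xi\log p_Y(y;\xi)=0 .$$
These are $\kappa$ independent linear equations, and $P_{Y;\xi}$ satisfies them. So $W_\xi$ is convex of dimension $n-\kappa$, and $\Lambda=\{(\xi,w):w\in W_\xi\}$ is a smooth manifold of dimension $n$. Let $\Lambda'\subseteq\Lambda$ be the Borel set on which $\xi$ is also a fixed point for $w$.

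Fix $\xi\notin\mathcal E$ and $w_1\in W_\xi$. Apply Theorem 3 to the left side of (B), with constant posterior $\pi(\cdot\,;\xi)$ and
$$w(t)=P_{Y;\xi}+\frac{e^t-1}{e-1}\,(w_1-P_{Y;\xi}).$$
There is no solution at $t=0$, so there are solutions for only finitely many $t$. By polar coordinates about $P_{Y;\xi}$, the section of $\Lambda'$ is null in $W_\xi$. It is empty if $W_\xi$ is a point.

By Fubini's theorem, $\Lambda'$ is null in $\Lambda$. The map $(\xi,w)\mapsto w$ is smooth between manifolds of equal dimension, so the image of $\Lambda'$ is null. ∎

Call $\theta$ *$\varepsilon$-optimal for $w$* if, for some $q\in\mathcal Q$, the divergence (1) is within $\varepsilon$ of its infimum over $\mathcal Q\times\Theta$.

**Theorem 7 (Inconsistency)** *Assume (Q3), and suppose that $\mathcal E$ is null. For almost every $\theta^*$ there is an $\varepsilon>0$ with the following property. If $\|w-P_{Y;\theta^*}\|<\varepsilon$, and $\theta$ is a fixed point for $w$ or is $\varepsilon$-optimal for $w$, then*
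$$\|P_{Y;\theta}-P_{Y;\theta^*}\|\ge\varepsilon .$$

**Proof** The definable set $\mathcal P=\psi(\Theta)$ has dimension $\kappa$. Its frontier $\overline{\mathcal P}\setminus\mathcal P$ has smaller dimension. So does the image $\mathcal S$ of the set where $\psi$ has rank below $\kappa$.

Partition $\overline{\mathcal P}$ into finitely many $C^1$ cells compatible with $\mathcal P$, $\mathcal S$ and $\psi(\mathcal E)$. Let $\mathcal P^\circ$ consist of the points that lie in a cell of dimension $\kappa$ and in the closure of no other cell. Then $\mathcal P^\circ$ is a $C^1$ manifold, open in $\overline{\mathcal P}$ and contained in $\mathcal P\setminus\mathcal S$. Its complement in $\overline{\mathcal P}$ has dimension below $\kappa$.

When $\psi(\theta)\in\mathcal P^\circ$, condition (B) says that $\langle1,v/p_X\rangle=0$ for every $v$ tangent to $\mathcal P^\circ$ at $\psi(\theta)$. Being a fixed point then depends on $\theta$ only through $\psi(\theta)$. If $\mathcal P^\circ$ met $\psi(\mathcal E)$, a nonempty open subset of $\mathcal P^\circ$ would lie in $\psi(\mathcal E)$. Its preimage would be a nonempty open subset of $\mathcal E$. Hence
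$$\mathcal P^\circ\cap\psi(\mathcal E)=\emptyset. \tag{9}$$

The $Y$-marginals of $\overline{\mathcal P}\setminus\mathcal P^\circ$ form a set of dimension below $\kappa$, and $\phi$ has rank $\kappa$ on a dense open set. So for almost every $\theta^*$, each point of $\overline{\mathcal P}$ with marginal $\phi(\theta^*)$ lies in $\mathcal P^\circ$. Fix such a $\theta^*$.

Suppose that the conclusion fails for each $\varepsilon=1/j$, with witnesses $w_j,\theta_j,q_j$. By Lemma 1(3), we may take $q_j$ stationary in the $\varepsilon$-optimal case as well. Along a subsequence, $\psi(\theta_j)$ converges to a point with marginal $\phi(\theta^*)$, and hence to some $\psi(\bar\theta)\in\mathcal P^\circ$. By Lemma 1(2), we may also assume that $q_j\to\bar q\in\mathcal Q$.

If infinitely many $\theta_j$ are fixed points, then (F) and (B) pass to the limit, because the tangent spaces of $\mathcal P^\circ$ vary continuously. Otherwise $(\bar q,\bar\theta)$ minimizes (1) for $w=\phi(\theta^*)$, and again satisfies (F) and (B). In either case $\bar\theta$ is a fixed point for $\phi(\theta^*)=\phi(\bar\theta)$. So $\bar\theta\in\mathcal E$, which contradicts (9). ∎

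For independent observations from $P_{Y;\theta^*}$, the hypothesis on $w$ holds almost surely for all large samples. Every fixed point then misses the true distribution by at least $\varepsilon$, whatever the initialization or the number of restarts. By contrast, maximum likelihood estimates of $P_Y$ are consistent, since they satisfy $D(w\|P_{Y;\hat\theta})\le D(w\|P_{Y;\theta^*})\to0$.

## 5. Graphical Models and Deep Networks

The uniform posterior belongs to every family $\mathcal Q$. By Theorem 5, an algebraic model that contains the uniform distribution has $\mathcal E$ null unless $\mathcal Q$ contains all of its posteriors. This covers Markov random fields and Bayesian networks on any graph, and factorial HMMs with discrete outputs and fixed length. For a Boltzmann machine under the mean field approximation, a single link between hidden units is enough.

Deep networks are not algebraic, but the argument needs only a path to a degenerate parameter. Order the components of $x$ as $x_1,x_2,\dots$, let $\theta=(\beta,W)$ range over $\mathbb R^d$, and consider
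$$p_X(x;\theta)=\prod_j\operatorname{softmax}\big(W_j\,g_j(x_{<j};\beta)\big)_{x_j}. \tag{10}$$
The features $g_j$ may be any analytic definable functions of $\beta$, such as networks of any depth with logistic, tanh or softplus units.

**Proposition 8** *For the model (10), either every parameter is degenerate or $\mathcal E$ is null.*

**Proof** Along $t\mapsto(\beta,tW)$, the probabilities are quotients of sums of exponentials $e^{\alpha t}$. They therefore define a path with $w(t)=P_{Y;(\beta,tW)}$, and its posterior is uniform at $t=0$.

If $(\beta,W)$ is interior to $\mathcal E$, then (2) and Corollary 4 show that it is degenerate. Degeneracy means that the conditionals $\pi_k$ of the posterior satisfy $\log\pi_k\in\mathcal T_k$. These equations are analytic in $\theta$, so if they hold on an open set they hold everywhere. ∎

Under (Q3), Theorems 6 and 7 apply to all these models.

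One might hope to remove the bias by adding a penalty to the objective, or by transforming the estimate afterward. For Boltzmann machines, no algebraic correction of either kind succeeds.

**Theorem 9** *Consider a Boltzmann machine with $\pm1$ units, free biases and at least one link between hidden units, under the mean field approximation. Let the positive distribution $w(\theta)$ and the vector $r(\theta)$ be analytic on $\mathbb R^d$ and semialgebraic in $(e^{\theta_1},\dots,e^{\theta_d})$. Then for almost every $\theta$, no stationary $q$ satisfies*
$$\sum_xw(y;\theta)\,q(x)\,\nabla_\theta\log p_X(x;\theta)=r(\theta). \tag{11}$$

**Proof** The posterior of the hidden spins $\sigma$ is proportional to $\exp(b_y^{\top}\sigma+\frac12\sigma^{\top}J\sigma)$, where $J$ is symmetric with zero diagonal. Both $b_y$ and $J$ are linear in $\theta$. The polynomial
$$\chi(\theta)=\sum_yw(y;0)\,b_y^{\top}Jb_y$$
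is nonzero, as is seen by keeping only one hidden link and the biases at its ends.

Suppose that the definable set where (11) has a stationary solution is not null. Choose $\theta$ in its interior with $\chi(\theta)\ne0$, and follow the path $t\mapsto t\theta$. Taking the inner product of (11) with $\theta$ gives a relation
$$F=\langle1,s\rangle-\tilde r(t)=0,\qquad \tilde r\in\mathcal A,$$
to which Theorem 3 applies.

By Lemma 1(4), $\mathcal Z$ contains the uniform distribution at $t=0$. At this point $s-\Pi s=\frac12\sigma^{\top}J\sigma$, so this function $c$ belongs to $C$. Follow $\partial_t+V_s$ from there. The means of $q$ satisfy $\mu_y(t)=tb_y+O(t^2)$. Property 3 now gives
$$0=V_cF=\langle\Pi c,\Pi s\rangle=\sum_yw(y;t\theta)\sum_i(1-\mu_{yi}^2)\,(J\mu_y)_i\,(b_y+J\mu_y)_i=t\,\chi(\theta)+O(t^2),$$
a contradiction. ∎

To apply the theorem, let $r$ be the gradient of a penalty, let $T:\Theta\to\Theta$ be a correction of the estimate, and suppose that both are analytic and semialgebraic in $e^\theta$, with $T$ expressed in the same coordinates. Recovering $\theta^*$ from population data requires a penalized fixed point $\theta$ with $T(\theta)=\theta^*$. This is (11) with $w(\theta)=P_{Y;T(\theta)}$. The recoverable $\theta^*$ are thus the smooth image of a null set, and form a null set.

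## 6. Conclusion

An algebraic identity that holds for solutions of the variational equations on part of a path holds for some solution at every point of the path. For variational EM this gives a zero–one law. In the standard locally identifiable discrete models, either the variational family is exact, or the procedure is inconsistent at almost every parameter and misses the regular stationary points of the likelihood for almost all data. This is the sense in which the conclusion of Gunawardana and Byrne (2005) is true.

The results concern a fixed finite model and do not bound the size of the bias from below. They do not cover continuous variables, a single growing sequence or graph, mixture families, or encoders with trainable deterministic hidden layers.

## Appendix A. Proof of Lemma 1

Part 1 is the known bound on weighted projections (Stewart, 1989), and we recall the proof of Ben-Tal and Teboulle (1990). Let the columns of $A$ be a basis of a subspace of $\mathbb R^{\mathcal X}$, and let $Q=\operatorname{diag}(wq)$. The projection of $g$ onto the subspace has coefficient vector $(A^{\top}QA)^{-1}A^{\top}Qg$.

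By Cramer's rule and the Cauchy–Binet formula, this vector is a convex combination of the vectors $A_S^{-1}g_S$. Here $S$ ranges over the sets of rows for which $A_S$ is invertible, and the weights are proportional to $\det(A_S)^2\prod_{x\in S}Q_{xx}$. The resulting bound does not depend on $Q$. Finally, $\Pi_k$ is the difference of the projections onto $\mathcal T_k$ and $\mathcal N_{k-1}$.

For the other parts, note that $\log q_j\in\mathcal N_{k-1}$ when $j<k$. Hence
$$[\Pi_k\rho]=\lambda_k+\Big[\Pi_k\Big(\sum_{j>k}\log q_j-\log\pi\Big)\Big]. \tag{12}$$
By part 1, the last term is bounded when $\log\pi$ and $\lambda_{k+1},\dots,\lambda_m$ are bounded. At a stationary point the left side is zero, so part 2 follows by downward induction on $k$.

Along the flow of part 3 we have $\dot\lambda_k=-[\Pi_k\rho]$. By the same induction, $\dot\lambda_k+\lambda_k$ is bounded, and hence so is $\lambda_k$. The solution therefore exists for all positive times and stays in a compact subset of $\mathcal Q$. Since $\dot\gamma=-\langle\Pi\rho,\Pi\rho\rangle$ and $\gamma\ge0$, some accumulation point is stationary. Its gap is no larger than the initial one, so the minimum of $\gamma$ over the compact set of stationary points is its minimum over $\mathcal Q$.

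For part 4, write $\pi=\prod_k\pi_k$ with $\log\pi_k\in\mathcal T_k$. If $q_j=\pi_j$ for all $j>k$, then (12) becomes $[\Pi_k\rho]=[\log q_k]-[\log\pi_k]$. Stationarity gives $q_k=\pi_k$, and downward induction gives $q=\pi$. ∎

## Appendix B. Proof of Lemma 2

For part 1, put $z=e^f$, so that $\partial z=z\,\partial f$. Then
$$\frac{(\partial\delta-\delta\partial)z}{z}=\frac{\partial\delta z}{z}-\frac{\delta z}{z}\,\partial f-\delta\partial f=\partial\Big(\frac{\delta z}{z}\Big)-\delta\partial f .$$
Subtracting this from $\partial\delta f-\delta\partial f$ gives the claim.

For part 2, take the basis in reduced row echelon form. The derivative of a basis vector lies in the subspace and vanishes in every pivot position, so it is zero.

For part 3 we use the following result (Rosenlicht, 1976, Proposition 4; see also Ax, 1971).

> Let $k\subseteq K$ be fields of characteristic zero, and let $\beta_1,\dots,\beta_l\in k$ be linearly independent over $\mathbb Q$. Let $u_1,\dots,u_l\in K$ be nonzero, and let $v\in K$. If $\sum_j\beta_j\,du_j/u_j=dv$ in the space of Kähler differentials $\Omega_{K/k}$, then every $u_j$ is algebraic over $k$.

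The $k$-derivations of $K$ form the dual space of $\Omega_{K/k}$. The hypothesis is therefore equivalent to $\sum_j\beta_j\,\delta u_j/u_j=\delta v$ for every such derivation.

Both sides of the equations in part 3 are $\mathbb Q$-linear in $f_i$ and vanish on constants. We may therefore assume that the $f_i$ are linearly independent over $\mathbb Q$ modulo constants. It suffices to show that $\omega_{f_1},\dots,\omega_{f_n}$ and $\delta\mapsto\delta t$ are linearly independent over $\mathcal M$, as functionals on derivations. They can then be assigned arbitrary values.

Evaluating a linear relation at $\partial$ shows that the coefficient of $\delta\mapsto\delta t$ is zero. By part 1, the space of vectors $(b_i)\in\mathcal M^n$ with $\sum_ib_i\omega_{f_i}=0$ is closed under $\partial$. By part 2, it suffices to show that every real vector in this space is zero.

Given such a vector, write $b_i=\sum_jn_{ij}\beta_j$, with integers $n_{ij}$ and real numbers $\beta_j$ that are linearly independent over $\mathbb Q$. Put $u_j=\exp(\sum_in_{ij}f_i)$ and $v=\sum_ib_if_i$. The relation says that $\sum_j\beta_j\,\delta u_j/u_j=\delta v$ for all $\delta$. Hence each $u_j$ is algebraic over $\mathbb R$, and so is constant. The independence of the $f_i$ now gives $n_{ij}=0$ for all $i$ and $j$, so every $b_i$ is zero. ∎
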